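# High Dimensional Generalised Penalised Least Squares: A Short Proof of the Oracle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Chronopoulos, Chrysikou and Kapetanios (2022), the oracle inequalities for the feasible *GLS Lasso* with autoregressive errors and $\alpha$-mixing covariates. On a single event, the inequalities hold for all filters in a fixed ball around the true one, so no rate is needed for the estimated filter. The probability of this event is bounded directly, without quoting an exponential inequality. The original constants and probability bound are retained. The printed statement has no restriction on the number $s_0$ of active covariates, although its proof requires $s_0\lesssim T^{1/4}/\sqrt{\log p}$. The short proof allows $s_0=o(\sqrt{T/\log p})$. A separate argument reaches $T$ divided by a power of $\log T$, and a counterexample shows that a restriction of this form is necessary.

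**JEL classification:** C01, C22, C55

## 1 Introduction

The *Lasso* of Tibshirani (1996) is a standard estimator for regressions with more covariates than observations. Its error bounds rest on two conditions: the penalty dominates the score, and the design has a positive compatibility constant. See, for example, Bickel, Ritov and Tsybakov (2009) and Bühlmann and van de Geer (2011). For time series, Basu and Michailidis (2015) verify such conditions for Gaussian processes, Wu and Wu (2016) work with functional dependence measures, and Wong, Li and Tewari (2020) consider $\beta$-mixing processes with sub-Weibull tails.

Chronopoulos, Chrysikou and Kapetanios (2022), henceforth CCK, correct for serial correlation. They fit an autoregression to *Lasso* residuals, filter the data, and run the *Lasso* again. Their Theorem 1 bounds the prediction and estimation errors of this *GLS Lasso*. Nobari and Gibberd (2024) study the same estimator with $AR(1)$ errors and independent Gaussian rows. Both papers pass through a convergence rate for the estimated filter.

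To our knowledge, the argument of CCK is the only one available under their assumptions. It begins with a first-stage bound, under a separate restricted eigenvalue condition. It then derives a $T^{-1/2}$ rate and a tail bound for the autoregressive estimates. The filtered score is split into three terms, which are treated with the exponential inequalities of Dendramis, Giraitis and Kapetanios (2021) and Chudik, Kapetanios and Pesaran (2018). A further lemma handles the filtered Gram matrix.

In this paper we replace these steps by three observations.

1. The filtered score and Gram matrix are quadratic forms in the filter, and their coefficients are lagged sample moments of the unfiltered data. One event therefore controls all filters at once.
2. A filter multiplies norms by at most the $\ell_1$-norm of its coefficients. The first stage thus inherits its compatibility condition from the second, and one deterministic lemma serves both.
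3. Only polynomially small probabilities are required. The covariance inequality and Markov's inequality suffice to obtain them.

The theorem cannot be proved exactly as printed, because it is false without a restriction on $s_0$. CCK use $s_0^2\log p=O(T^{1/2})$ at the end of the proof of their Corollary 1, with compatibility constants treated as fixed. Our Theorem 1 covers that range and more. Our Theorem 2, which is not needed for Theorem 1, determines the admissible range up to a power of $\log T$.

Section 2 sets out the model and the main theorem, Section 3 treats sparsity, and Section 4 is a brief discussion. All proofs are in the Supplement, where Section 5 contains the entire proof of Theorem 1.

## Setup and notation

For a vector $z$ of any length, $\|z\|_T^2=z'z/T$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. We put $\rho=\sqrt{\log p/T}$. Every $o(\cdot)$ and $O(\cdot)$ term is bounded by a deterministic sequence of that order.

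The mixing coefficient $\alpha(k)$ of a process is the supremum of $|P(F\cap G)-P(F)P(G)|$ over events $F$ determined by times up to $t$ and events $G$ determined by times from $t+k$ onwards. We use two standard facts. First, the coefficient of a pair of independent processes is at most the sum of their coefficients (Bradley, 2005, Theorem 5.1). Second, if random variables $U_1$ and $U_2$ are determined by these two sets of times, then

$$|\mathrm{Cov}(U_1,U_2)|\le 8\,\alpha(k)^{1-2/m}\,\|U_1\|_{L^m}\|U_2\|_{L^m},\qquad 2<m\le\infty \tag{1}$$

(Hall and Heyde, 1980, Theorem A.5 and Corollary A.2).

## 2 Theoretical considerations

The model is

$$y_t=x_t'\beta+u_t,\qquad u_t=\sum_{j=1}^q\phi_ju_{t-j}+\varepsilon_t,\qquad t=1,\dots,T,$$

with $x_t\in\mathbb R^p$. In matrix form, $y=X\beta+u$. The order $q$ is given. The law of $\{u_t\}$ and the constants $c_1,c_2,c_3,d,r,\delta>0$ below are fixed, while $p$, $\beta$ and the law of $\{x_t\}$ may change with $T$.

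**Assumption 1.** *The process $\{u_t\}$ is strictly stationary, with $\alpha(k)\le c_1e^{-c_2k}$.*

**Assumption 2.** *$E\varepsilon_t=0$, $E\varepsilon_t^2=\sigma^2>0$, and $E\varepsilon_tu_{t-j}=0$ for all $j\ge1$.*

For $0\le j\le q$, let $B_j$ be the matrix defined by $B_jz=(z_{q+1-j},\dots,z_{T-j})'$. To a filter $b=(b_0,\dots,b_q)'$ we attach

$$L_b=\sum_{j=0}^qb_jB_j,\qquad \Sigma_b=E\Big[\Big(\sum_{j=0}^qb_jx_{t-j}\Big)\Big(\sum_{j=0}^qb_jx_{t-j}\Big)'\Big].$$

The true filter is $a=(1,-\phi')'$. The estimator starts from

$$\widetilde\beta\in\arg\min_v\ \tfrac12\|y-Xv\|_T^2+\ddot\lambda\|v\|_1,\qquad \widetilde u=y-X\widetilde\beta .$$

Let $\widehat\phi$ be a least squares coefficient vector in the regression of $B_0\widetilde u$ on $B_1\widetilde u,\dots,B_q\widetilde u$. Put $\widehat a=(1,-\widehat\phi')'$, $\widetilde y=L_{\widehat a}y$ and $\widetilde X=L_{\widehat a}X$. The *GLS Lasso* is

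$$\widehat\beta\in\arg\min_v\ \tfrac12\|\widetilde y-\widetilde Xv\|_T^2+\lambda\|v\|_1 .$$

**Assumption 3.** *The process $\{x_t\}$ is strictly stationary, has $\alpha(k)\le c_1e^{-c_2k}$, and is independent of $\{u_t\}$. Moreover, $E\exp(d|u_t|^r)\le c_3$ and $E\exp(d|x_{t,i}|^r)\le c_3$ for every $i$.*

Let $S_0\subseteq\{1,\dots,p\}$ be a non-random set with $s_0\ge1$ elements, and write

$$R=\|\beta_{S_0^c}\|_1,\qquad \mathcal C=\{v:\|v_{S_0^c}\|_1\le3\|v_{S_0}\|_1\}.$$

**Assumption 4.** *The compatibility constant is positive:*

$$\zeta^2=\min_{v\in\mathcal C\setminus\{0\}}\frac{s_0\,v'\Sigma_av}{\|v_{S_0}\|_1^2}>0 .$$

**Assumption 5.** *$T\le p=O(T^\delta)$ and $\lambda\asymp\ddot\lambda\asymp\rho$.*

**Remark 1.** These are Assumptions 1–5 of CCK, with their martingale difference condition weakened to orthogonality. Where their text admits several readings, we adopt the following.

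- Their definition of $\zeta_*^2(s_0,\phi)$ prints an $\ell_2$-norm in the denominator. Their proof uses the $\ell_1$-norm, as above.
- We evaluate this constant at the true filter. Remark 4 shows that the estimated filter may be used instead.
- They define $S_0$ by thresholding, while their proof takes $\beta$ to vanish outside $S_0$. Their theorem is thus the case $R=0$. We allow $R>0$ to cover thresholded sets as well.
- We read their mixing bound as a bound for the vector process $\{x_t\}$. Theorem 1 uses it only for pairs of coordinates.

Two lemmas are required, one probabilistic and one deterministic.

**Lemma 1.** *Let $\{\xi_t\}$ be strictly stationary and centred, with $E(\xi_1+\dots+\xi_m)^2\le Vm$ for all $m$. For all integers $n,h\ge1$ and all $\theta,\gamma>0$,*

$$P\Big(\sum_{t=1}^n\xi_t>\theta Vn+\frac{2\gamma+1}{\theta}\Big)\le2e^{-\gamma}+22\,n\,\alpha(h)+n\,P\Big(\xi_1>\frac1{\theta h}\Big). \tag{2}$$

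**Lemma 2.** *Let $z=W\beta+e$ and $\lambda,\kappa>0$. Suppose that*

$$\|W'e/T\|_\infty\le\lambda/4\qquad\text{and}\qquad s_0\|Wv\|_T^2\ge\kappa^2\|v_{S_0}\|_1^2\quad\text{for all }v\in\mathcal C .$$

*If $\beta+\Delta$ minimises $v\mapsto\frac12\|z-Wv\|_T^2+\lambda\|v\|_1$, then*

$$\|W\Delta\|_T^2\le\frac{9s_0\lambda^2}{4\kappa^2}+4\lambda R,\qquad \|\Delta\|_1\le\frac{9s_0\lambda}{4\kappa^2}+8R .$$

**Remark 2.** Lemma 1 is a crude relative of the Fuk–Nagaev inequality of Rio (2000, Theorem 6.2), which is proved by coupling. Martingales replace coupling in Dedecker and Merlevède (2016), and our capped exponential resembles the device of Catoni (2012). Lemma 2 is the usual *Lasso* argument, started from the first-order condition as in Koltchinskii, Lounici and Tsybakov (2011). The transfer of compatibility through entrywise bounds, used in Section 5, is taken from van de Geer and Bühlmann (2009).

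### 2.1 The feasible penalised GLS estimator

The main theorem reads as follows.

**Theorem 1.** *Suppose that Assumptions 1–5 are satisfied and that*

$$s_0/\zeta^2=o\big(\sqrt{T/\log p}\big),\qquad R=o\big(\sqrt{T/\log p}\big). \tag{3}$$

*For every $A>0$ there is a constant $K$ such that, if $\lambda,\ddot\lambda\ge K\rho$, then*

$$T^{-1}\|\widetilde X(\widehat\beta-\beta)\|_2^2\le4s_0\lambda^2\zeta^{-2}+4\lambda R, \tag{4}$$

$$\|\widehat\beta-\beta\|_1\le4s_0\lambda\zeta^{-2}+8R, \tag{5}$$

*with probability at least $1-Cp^{-A}$, where $C$ does not depend on $T$. If $A>1$, then almost surely (4) and (5) hold for all large $T$.*

**Remark 3.** For $R=0$ these are the inequalities of CCK, with the same constants, and their probability bound corresponds to $A=c_4/(12C_0)^2-1$. The condition $\lambda,\ddot\lambda\ge K\rho$ makes explicit the requirement, imposed in their proofs, that each penalty dominate its score.

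The rates in Corollary 2 of CCK follow on substituting $\lambda\asymp\rho$.

**Corollary 1.** *In the setting of Theorem 1, let $R=0$ and let $\zeta$ be bounded away from zero. Then*

$$\|\widetilde X(\widehat\beta-\beta)\|_T^2=O_P\Big(\frac{s_0\log p}{T}\Big),\qquad \|\widehat\beta-\beta\|_1=O_P\Big(s_0\sqrt{\frac{\log p}{T}}\Big).$$

## 3 Admissible sparsity for the GLS Lasso

Since the statement in CCK does not restrict $s_0$, we determine how far (3) can be relaxed.

**Theorem 2.**

*(i) Theorem 1 remains true when the first condition in (3) is replaced by*

$$s_0/\zeta^2=o\big(T/(\log T)^{9+4/r}\big).$$

*(ii) For every $r\in(0,2]$ there are models satisfying Assumptions 1–5, with $R=0$, $\zeta\ge1$ and*

$$s_0=\big\lceil T/(\log T)^{2/r}\big\rceil ,$$

*in which (5) fails with probability at least $1/3$ for all large $T$, however large the constants in $\lambda$ and $\ddot\lambda$ are.*

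The models in (ii) have i.i.d. covariates and Gaussian $AR(1)$ errors, so they also satisfy the assumptions as CCK print them. For $r<2$ they have $s_0=o(T/\log p)$. That condition, which CCK mention in the proof of their Corollary 2, is therefore insufficient.

## 4 Discussion

The oracle inequalities depend very little on how the filter is estimated. Step 3 of the proof gives them simultaneously for every filter in a ball whose radius does not shrink with $T$. Any consistent estimator of $\phi$ therefore attains (4) and (5) with probability tending to one, however it depends on the data.

We have not optimised the power of $\log T$ in Theorem 2(i), and the exact power remains open. The results of CCK on post-selection and debiased inference are separate statements and are not treated here.

---

# Supplement

Section 5 proves the main theorem and uses nothing from the later sections. Section 6 proves Theorem 2 with the help of two lemmas from Section 7.

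## 5 Proofs of Lemma 1, Lemma 2 and Theorem 1

**Proof of Lemma 1.** Cut $1,\dots,n$ into consecutive blocks of length $h$, the last possibly shorter. Let $Y_k$ be the sum of $\xi_t$ over block $k$, and put

$$G_k=\exp\{\min(\theta Y_k,1)\}\in(0,e],\qquad H_k=E(G_k\mid G_{k-2},G_{k-4},\dots),$$

with $H_k=EG_k$ for $k=1,2$. Since $\exp\{\min(y,1)\}\le1+y+y^2$ for all real $y$, we have $\sum_k(EG_k-1)\le\theta^2Vn$. By (1) with $m=\infty$,

$$E|H_k-EG_k|=\mathrm{Cov}\big(\mathrm{sign}(H_k-EG_k),\,G_k\big)\le8e\,\alpha(h)\le22\,\alpha(h).$$

By successive conditioning, the product of $G_k/H_k$ over odd $k$ has mean one, and so has the product over even $k$.

Markov's inequality and a union bound now show that the following hold outside an event whose probability is at most the right side of (2): both products are at most $e^\gamma$; $\sum_k|H_k-EG_k|\le1$; and $\xi_t\le1/(\theta h)$ for all $t\le n$. In that case every $\theta Y_k\le1$, and

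$$\theta\sum_{t=1}^n\xi_t=\sum_k\log G_k\le2\gamma+\sum_k\log H_k\le2\gamma+\sum_k(H_k-1)\le2\gamma+1+\theta^2Vn.\qquad\blacksquare$$

**Proof of Lemma 2.** The first-order condition is $W'(e-W\Delta)/T=\lambda g$, where $g$ is a subgradient of $\|\cdot\|_1$ at $\beta+\Delta$. Hence

$$g'\Delta\ge\|\beta+\Delta\|_1-\|\beta\|_1\ge\|\Delta_{S_0^c}\|_1-\|\Delta_{S_0}\|_1-2R .$$

Write $D=\|W\Delta\|_T$ and $M=3\lambda\sqrt{s_0}/(2\kappa)$. Multiplying the first-order condition by $\Delta'$ and using $\Delta'W'e/T\le\lambda\|\Delta\|_1/4$ gives

$$D^2+\frac\lambda4\|\Delta\|_1\le\frac\lambda2\big(3\|\Delta_{S_0}\|_1-\|\Delta_{S_0^c}\|_1\big)+2\lambda R\le MD+2\lambda R .$$

The last step holds because the bracket is negative if $\Delta\notin\mathcal C$, and is at most $3\sqrt{s_0}D/\kappa$ if $\Delta\in\mathcal C$.

From $MD\le(M^2+D^2)/2$ we obtain $D^2\le M^2+4\lambda R$. From $MD\le D^2+M^2/4$ we obtain $\|\Delta\|_1\le M^2/\lambda+8R$. $\blacksquare$

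**Proof of Theorem 1.** We may take $T$ large, since finitely many values of $T$ are covered by enlarging $C$.

*Step 1: the true filter.* Let $\check a(\omega)=\sum_ja_je^{ij\omega}$, and let $F$ be the spectral measure of the sequence $Eu_tu_{t-k}$. By Assumption 2, $\{\varepsilon_t\}$ is white noise, so $|\check a(\omega)|^2F(d\omega)=\sigma^2d\omega/(2\pi)$. As $F$ is finite, $|\check a|^{-2}$ is integrable, and so the trigonometric polynomial $\check a$ has no real zero. Thus

$$0<a_{\min}:=\min_\omega|\check a(\omega)|\le\|a\|_1 .$$

Since $\check a(0)Eu_t=E\varepsilon_t=0$, we get $Eu_t=0$. By independence, $Ex_{s,i}u_t=0$ for all $s,t,i$.

The spectral representation of the series $x_t'v$ gives $v'\Sigma_av\ge a_{\min}^2E(x_t'v)^2$. The triangle inequality then yields, for all $b$ and $v$,

$$\Big|\sqrt{v'\Sigma_bv}-\sqrt{v'\Sigma_av}\Big|\le\|b-a\|_1\|x_t'v\|_{L^2}\le\frac{\|b-a\|_1}{a_{\min}}\sqrt{v'\Sigma_av}. \tag{5.1}$$

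*Step 2: one event.* Let $z$ and $z^*$ range over $u$ and the columns of $X$, and let $0\le j,k\le q$. Consider the $O(p^2)$ sequences

$$\xi_t=\pm\big(z_{t-j}z^*_{t-k}-Ez_{t-j}z^*_{t-k}\big).$$

Their moments of each order are uniformly bounded, and their mixing coefficients at lag $l>q$ are at most $2c_1e^{-c_2(l-q)}$. By (1) with $m=4$, they satisfy the hypothesis of Lemma 1 with a common constant $V$.

Apply that lemma with

$$n\in\{T-q,T\},\qquad\theta=\rho,\qquad h=\lceil T^{1/4}\rceil,\qquad\gamma=(A+2)\log p .$$

The threshold in (2) is at most $(V+2A+5)T\rho$. The last two terms of (2) decay faster than every power of $T$: the first by geometric mixing, the second by Markov's inequality and $1/(\theta h)\ge T^{1/5}$. As $p=O(T^\delta)$, the right side of (2) is $O(p^{-A-2})$.

Put $\eta=(V+2A+6)\rho$, where the extra $\rho$ absorbs the $O(1/T)$ effect of dividing by $T$ instead of $T-q$. A union bound gives an event $\mathcal E$, of probability $1-O(p^{-A})$, on which

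$$\big|T^{-1}(B_jz)'B_kz^*-Ez_{t-j}z^*_{t-k}\big|\le\eta\ \text{ for all }z,z^*,j,k,\qquad\|X'u/T\|_\infty\le\eta . \tag{5.2}$$

We take $K=5\|a\|_1^2(V+2A+6)$. The rest of the proof is deterministic and takes place on $\mathcal E$.

*Step 3: all nearby filters at once.* Expand $L_b=\sum_jb_jB_j$ and apply (5.2) term by term. For all $b$ and $v$,

$$\|(L_bX)'L_bu/T\|_\infty\le\eta\|b\|_1^2, \tag{5.3}$$

$$\|L_bXv\|_T^2\ge0.9\,v'\Sigma_bv-\nu\|b\|_1^2\|v\|_1^2, \tag{5.4}$$

where $\nu=\eta$. (The expansion gives $1$ in place of $0.9$; the weaker form is kept for Section 6.) Condition (3) enters the proof only through its consequence

$$(\nu+\rho^2)s_0/\zeta^2+\rho R=o(1). \tag{5.5}$$

Let $\|b-a\|_1\le a_{\min}/10$. Then $\|b\|_1\le1.1\|a\|_1$, so the right side of (5.3) is at most $\lambda/4$. Also, $v'\Sigma_bv\ge0.81\,v'\Sigma_av$ by (5.1). For $v\in\mathcal C$ we have $\|v\|_1\le4\|v_{S_0}\|_1$, so (5.4) and (5.5) give

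$$s_0\|L_bXv\|_T^2\ge\big(0.729\,\zeta^2-20\|a\|_1^2s_0\nu\big)\|v_{S_0}\|_1^2\ge(3\zeta/4)^2\|v_{S_0}\|_1^2 . \tag{5.6}$$

Lemma 2, with $W=L_bX$, $e=L_bu$ and $\kappa=3\zeta/4$, now gives the bounds (4) and (5) for the *Lasso* on the data filtered by any such $b$. It remains to show that $\widehat a$ lies in this ball.

*Step 4: the estimated filter.* We have $\|L_aXv\|_T\le\|a\|_1\|Xv\|_T$. By (5.6) with $b=a$, the unfiltered design $X$ satisfies the compatibility hypothesis of Lemma 2 with $\kappa=3\zeta/(4\|a\|_1)$. Since also $\|X'u/T\|_\infty\le\eta\le\ddot\lambda/4$, that lemma and (5.5) give

$$\|\widetilde u-u\|_T^2=\|X(\widetilde\beta-\beta)\|_T^2\le4\|a\|_1^2s_0\ddot\lambda^2\zeta^{-2}+4\ddot\lambda R=o(1).$$

By the Cauchy–Schwarz inequality and (5.2),

$$T^{-1}(B_j\widetilde u)'B_k\widetilde u=Eu_{t-j}u_{t-k}+o(1),\qquad0\le j,k\le q .$$

The left sides are the coefficients of the normal equations for $\widehat\phi$. Their limits are the coefficients of the Yule–Walker equations, a fixed $q\times q$ system which $\phi$ solves by Assumption 2.

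This system is nonsingular. Indeed, if $\sum_{j=1}^qf_ju_{t-j}=0$ almost surely, then stationarity and filtering by $a$ give $\sum_{j=1}^qf_j\varepsilon_{t-j}=0$, so $f=0$. Therefore $\widehat\phi-\phi=o(1)$, and $\|\widehat a-a\|_1\le a_{\min}/10$ for large $T$. This proves (4) and (5) on $\mathcal E$.

The almost sure statement follows from $p\ge T$ and the Borel–Cantelli lemma. $\blacksquare$

**Remark 4.** Let $\widehat\zeta$ be defined as in Assumption 4, with $\Sigma_b$ evaluated at $b=\widehat a$. By (5.1) and Step 4, $\widehat\zeta=(1+o(1))\zeta$ on $\mathcal E$. Since $0.729>9/16$, inequality (5.6) also holds with $(3\widehat\zeta/4)^2$ on the right. Hence (4) and (5) hold with $\widehat\zeta$ in place of $\zeta$.

## 6 Proof of Theorem 2

**Part (i).** It suffices to prove that, with probability $1-O(p^{-A})$, inequality (5.4) holds with $\nu=8(\log T)^{9+4/r}/T$. Then (5.5) holds, and Steps 3 and 4 apply unchanged on the intersection of this event with $\mathcal E$.

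Let $w_t=(x_t',\dots,x_{t-q}')'$, which has dimension $D=(q+1)p$. Put $n=T-q$, $\ell=\log n$ and $M=\ell^{2/r}$. For $\theta=b\otimes v$ we have $w_t'\theta=\sum_jb_jx_{t-j}'v$ and $\|\theta\|_1=\|b\|_1\|v\|_1$.

Assumption 3 gives $P(\|w_t\|_\infty>M)\le c_3De^{-d\ell^2}$. By the Cauchy–Schwarz inequality and the bounded fourth moments, for large $T$,

$$E\big[(w_t'\theta)^2\,\mathbf 1\{\|w_t\|_\infty>M\}\big]\le\|\theta\|_1^2/n .$$

Apply Lemma 7.2 below to the vectors $M^{-1}w_t\mathbf 1\{\|w_t\|_\infty\le M\}$, $t=q+1,\dots,T$. Truncation can only decrease a sum of squares. Hence, with probability $1-O(p^{-A})$, for all $b$ and $v$,

$$\frac Tn\|L_bXv\|_T^2\ge0.93\,v'\Sigma_bv-\frac{8M^2\ell^9}{n}\|b\|_1^2\|v\|_1^2 .$$

Multiplying by $n/T$ gives (5.4) for large $T$.

**Part (ii).** Take $p=T^2$, and let $\{u_t\}$ be a stationary Gaussian $AR(1)$ process with unit variance. Let $\iota\in\mathbb R^p$ be the indicator vector of $S_0$. Define

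$$x_t=g_t+\big(\xi_t-\iota'g_t/s_0\big)\iota .$$

Here $g_t\sim\mathcal N(0,I_p)$, and $\xi_t$ equals $\pm\sqrt{T/s_0}$ with probability $1/(2T)$ each and is zero otherwise. All these variables are independent of one another and of $\{u_t\}$.

Since $|\xi_t|^r\le\log T$, we have $E\exp(|\xi_t|^r)\le2$. Each $x_{t,i}$ is a centred Gaussian variable of variance at most one, to which $\xi_t$ is added if $i\in S_0$. Thus Assumption 3 holds with $d=1/16$. Moreover,

$$Ex_tx_t'=(I_p-\iota\iota'/s_0)+\iota\iota'/s_0=I_p .$$

It follows that $\Sigma_a=\|a\|_2^2I_p$ and $\zeta\ge1$.

Let $\beta=M\iota$ with $M>0$, and note that $x_t'\iota=s_0\xi_t$. With probability $(1-1/T)^T$, which exceeds $1/3$ for large $T$, all of $\xi_1,\dots,\xi_T$ vanish. On that event $y=u$, so neither the data nor $\widehat\beta$ depend on $M$. Hence

$$\|\widehat\beta-\beta\|_1\ge s_0M-\|\widehat\beta\|_1\to\infty\qquad\text{as }M\to\infty .$$

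The right side of (5) does not involve $M$. For a sufficiently large $M=M_T$, inequality (5) therefore fails with probability at least $1/3$. $\blacksquare$

## 7 Proofs of auxiliary results

In this section $\{w_t\}$ is strictly stationary, with $\alpha(k)\le ce^{-c'k}$ for fixed $c,c'>0$. We write $Q$ for its marginal law, $Q_n$ for the empirical law of $w_1,\dots,w_n$, and $\ell=\log n$. Both symbols also denote the corresponding expectations.

Lemma 7.1 uses a one-sided form of the Cantor-set recursion of Merlevède, Peligrad and Rio (2009). For independent rows, bounds like Lemma 7.2 are known with fewer logarithms; see Rudelson and Zhou (2013), Bourgain (2014) and Haviv and Regev (2015, Theorem 3.1). From the last two we take the use of Maurey's sampling at each scale. At a fixed scale we follow the margin argument of Schapire, Freund, Bartlett and Lee (1998).

**Lemma 7.1.** *For $n\ge n_0(c,c')$, every measurable set $F$ and every $\gamma>0$,*

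$$P\big(Q_n(F)<0.99\,Q(F)-(\gamma+1)\ell^4/n\big)\le e^{-\gamma}.$$

**Proof.** Put $\mu=\ell^{-4}$, $N_m=\#\{1\le t\le m:w_t\in F\}$ and $\psi(m)=-\log Ee^{-\mu N_m}$. Then $0\le\psi(m)\le\mu m$.

For $m>\ell^3$, set $g=m\ell^{-3/2}$ and $m'=\lfloor(m-g)/2\rfloor$. Counting only the first $m'$ and the last $m'$ observations, and using (1), we obtain

$$e^{-\psi(m)}\le e^{-2\psi(m')}+8ce^{-c'g}.$$

Now $\mu m+\ell\le g(\ell^{-5/2}+\ell^{-1/2})$ and $g\ge\ell^{3/2}$. For large $n$, the last term is therefore at most $e^{-\mu m-\ell}\le e^{-2\psi(m')}/n$. Consequently,

$$\psi(m)\ge2\psi(m')-1/n,\qquad(1-2\ell^{-3/2})m\le2m'\le m .$$

Iterate from $m=n$ until, after $J$ steps, the length is some $m_*\le\ell^3$. Then $2^J\le n$, so $J\le2\ell$, and

$$\psi(n)\ge2^J\psi(m_*)-1,\qquad2^Jm_*\ge(1-4\ell^{-1/2})n .$$

At the last level $\mu N_{m_*}\le1/\ell$, so $e^{-\mu N_{m_*}}\le1-(1-1/\ell)\mu N_{m_*}$. Thus $\psi(m_*)\ge(1-1/\ell)\mu m_*Q(F)$, and for large $n$,

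$$\psi(n)\ge0.99\,\mu nQ(F)-1 .$$

Markov's inequality applied to $e^{-\mu N_n}$ gives $P(\mu N_n<\psi(n)-\gamma)\le e^{-\gamma}$, which proves the claim. $\blacksquare$

**Lemma 7.2.** *Suppose also that $w_t\in[-1,1]^D$, with $D=O(n^\delta)$. For large $n$, with probability at least $1-4De^{-\ell^2}$,*

$$Q_n\big[(w'\theta)^2\big]\ge0.93\,Q\big[(w'\theta)^2\big]-7\ell^9\|\theta\|_1^2/n\qquad\text{for all }\theta\in\mathbb R^D .$$

**Proof.** If $z$ is a sum of $k$ signed standard basis vectors, let $F_{k,z}=\{w:|w'z|>\ell\sqrt k\}$. There are at most $(2D)^k$ such sets for each $k\ge1$. Apply Lemma 7.1 to each of them with $\gamma=k\ell^2$. Outside an event of probability at most $\sum_{k\ge1}(2De^{-\ell^2})^k\le4De^{-\ell^2}$,

$$Q_n(F_{k,z})\ge0.99\,Q(F_{k,z})-2k\ell^6/n\qquad\text{for all }k,z. \tag{7.1}$$

Fix a sample satisfying (7.1), a vector $\theta$ with $\|\theta\|_1=1$, and a level $\tau\in[n^{-1/2},1]$. Take $k=\lceil\ell^2/\tau^2\rceil$. For large $n$ we have $k\le2\ell^2/\tau^2$ and $0.99\tau\le\ell/\sqrt k\le\tau$.

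Let $z$ be a sum of $k$ independent vectors, each equal to $\mathrm{sign}(\theta_i)$ times the $i$th basis vector with probability $|\theta_i|$. For fixed $w\in[-1,1]^D$, the variable $w'z/k$ is an average of $k$ independent variables in $[-1,1]$ with mean $w'\theta$. Hoeffding's inequality gives, for large $n$,

$$P_z\big(|w'z/k-w'\theta|>0.01\tau\big)\le2\exp\{-k(0.01\tau)^2/2\}\le1/n .$$

Therefore

$$\mathbf 1\{|w'\theta|>1.01\tau\}-\frac1n\le P_z(w\in F_{k,z})\le\mathbf 1\{|w'\theta|>0.98\tau\}+\frac1n .$$

Averaging (7.1) over $z$ yields

$$Q_n\big(|w'\theta|>0.98\tau\big)\ge0.99\,Q\big(|w'\theta|>1.01\tau\big)-\frac{6\ell^8}{n\tau^2}.$$

Multiply by $2\tau$ and integrate over $[n^{-1/2},1]$. Since $|w'\theta|\le1$, this gives

$$\frac{Q_n[(w'\theta)^2]}{0.98^2}\ge0.99\Big(\frac{Q[(w'\theta)^2]}{1.01^2}-\frac1n\Big)-\frac{6\ell^9}{n}.$$

As $0.99\cdot0.98^2/1.01^2>0.93$, the claim holds when $\|\theta\|_1=1$. The general case follows by homogeneity. $\blacksquare$
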